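\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}

\title{A Short Error Analysis of Projection Enhanced\\ Tensor Train Decomposition under Incoherence}
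\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A skeletonized tensor-train approximation can be improved by sampling additional rows and columns of the unfoldings. Hayes, Qiu, and Shi bound the error of their dimension parallel algorithm for this task, assuming incoherence and sufficiently many uniform samples. In this paper, we give a short, self-contained proof of their theorem. The proof shows that one term of their bound, a minimum of a skeleton error and an oversampling error, can be deleted, so no analysis of the skeleton is needed. A single sampling lemma, proved by elementary calculus, handles both rows and columns. As in the original analysis, the additional rows are drawn from all non-pivot rows of the restricted unfolding. The original pseudocode uses a smaller pool. For that pool, we show that the bound is false in general, and that it holds if the sample size is also at least a constant times the row coherence times the squared rank.
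\end{abstract}

\section{Introduction}

Tensors with many dimensions are usually too large to store, or even to read. The tensor-train (TT) format~\cite{Ose} addresses storage by writing each entry as a product of small matrices. Cross approximation~\cite{OT} addresses access by building these matrices from a few rows and columns of the tensor unfoldings, called pivots or skeletons. Its error has been studied entrywise~\cite{Sav} and in the Frobenius norm~\cite{Qin}, and it depends on how well the pivots are chosen.

Uniform sampling offers a different kind of guarantee. If the dominant singular subspaces of a matrix are incoherent, then a modest number of random rows and columns captures them~\cite{CD,MTJ}. The inheritance of incoherence by subtensors in the TT setting is studied in~\cite{CH}. Hayes, Qiu, and Shi~\cite{HQS} combine skeletons with uniform sampling in their projection enhanced interpolation-based decomposition (PEID). Their main theorem~\cite[Thm.~3.1]{HQS} concerns the dimension parallel algorithm TT-PEID-Par, which adds $p$ random indices to each set of $r$ pivots. Under incoherence, it bounds the error in terms of the best rank-$r$ errors of the unfoldings.

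The proof in~\cite[App.~C]{HQS} is the only one we know of. It consists of a deterministic master bound and six lemmas, and most of its work comes from two sources.
\begin{enumerate}[leftmargin=*,noitemsep]
\item The column error is estimated twice, because the theorem contains the minimum of two bounds. One estimate uses the random columns. The other uses the skeleton, and its explicit form requires a rectangular extension of the complete pivoting analysis in~\cite{CKM}.
\item The sampling and projection steps import the matrix Chernoff inequality~\cite{Tro}, its transfer to sampling without replacement~\cite{GN}, and a norm identity for oblique projections~\cite{Szy}. Extra hypotheses compensate for removing the pivots from the sampling pool.
\end{enumerate}
We avoid both with the following observations.
\begin{itemize}[leftmargin=*,noitemsep]
\item For mode size $n$, the theorem charges every level for $(r+p)n$ rows, but the first level has only $n$. Every error passes through the first level, so every term of the bound has a spare factor $\sqrt{r+p}$. A crude column estimate, obtained by ignoring the few columns with a large residual, fits inside this factor. Neither branch of the minimum is then needed.
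\item We reveal the samples one at a time and follow a potential function whose initial state contains the pivots. This treats sampling without replacement directly. The pivots do no harm, since whatever they remove from the pool is already in the sample.
\end{itemize}
The result is a smaller bound under fewer hypotheses. Its proof uses the singular value decomposition, the inequalities of H\"older and Markov, and the formula for the derivative of a matrix exponential.

Several ingredients are borrowed, and we prove them where they are used. The recursion over the cores and the splitting that accounts for rank truncation come from~\cite{HQS}. The reconstruction of a matrix from selected columns is the standard structural argument of~\cite{HMT,BDM} and~\cite[Cor.~2.4]{CD}. The trace exponential potential is due to Ahlswede and Winter~\cite{AW}. Our sampling lemma is a variant of the known lower matrix Chernoff bound, and its rank-one update inequality also follows from the Golden--Thompson inequality~\cite{FT}.

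Section~\ref{sec:prelim} fixes the notation and the algorithm. Section~\ref{sec:bounds} states the bound, deduces the theorem of~\cite{HQS}, and discusses a discrepancy between the pseudocode and the analysis there. Appendix~\ref{app:proof} contains the whole proof of the bound. Appendix~\ref{app:pool} concerns only the discrepancy.

\section{Tensor notations and the dimension parallel algorithm}\label{sec:prelim}

In this section, we recall the setting analyzed in~\cite[App.~C]{HQS}.

\subsection{Tensor notations}

Let $\cX$ be a real tensor with $d\ge2$ modes of size $n$, and write $[n]=\{1,\dots,n\}$. The $k$th unfolding $X_k$ has rows indexed by $[n]^k$ and $N_k=n^{d-k}$ columns indexed by $[n]^{d-k}$. Submatrices are written in MATLAB style, $M^\dagger$ is the pseudo-inverse of $M$, and $\sigma_r(M)$ is its $r$th largest singular value. Logarithms are natural.

For $1\le k\le d-1$, let $V_k\in\R^{N_k\times r}$ contain $r$ dominant right singular vectors of $X_k$. The best rank-$r$ error of $X_k$ is then
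\[
\Delta_k=\|X_k(I-V_kV_k^T)\|_F.
\]
For $V\in\R^{N\times r}$ with orthonormal columns, the coherence of $V$, or of its range, is
\[
\mu(V)=\frac Nr\max_i\|V(i,:)\|_2^2\ge1.
\]

\subsection{The algorithm}\label{sec:alg}

We are given fixed pivot sets $\cI_k\subseteq[n]^k$ and $\cJ_k\subseteq[n]^{d-k}$ of size $r$, for $1\le k\le d-1$. As in~\cite{HQS}, the pivot blocks $X_k(\cI_k,\cJ_k)$ are nonsingular, and the row pivots are nested: $\cI_k\subseteq\cI_{k-1}\times[n]$ for $k\ge2$. The oversampling parameter satisfies $r+p\le n$, so that the draws below are possible. Given the earlier draws, each draw is uniform without replacement.

\begin{algorithm}[TT-PEID-Par, as analyzed in~\cite{HQS}]\label{alg}
Let $\cS_0$ consist of the empty multi-index. For $k=1,\dots,d-1$:
\begin{enumerate}[noitemsep]
\item Set $A_k=X_k(\cS_{k-1}\times[n],:)$.
\item Draw a set $\cL_k$ of $p$ column indices outside $\cJ_k$, and set $C_k=A_k(:,\cJ_k\cup\cL_k)$. Let $U_k$ contain $r$ dominant left singular vectors of $C_k$, with ties broken by a fixed rule.
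\item Draw a set $\cK_k$ of $p$ row indices from $(\cS_{k-1}\times[n])\setminus\cI_k$. Set $\cS_k=\cI_k\cup\cK_k$ and $W_k=U_k(\cS_k,:)$.
\end{enumerate}
Let $U_d=A_d$ be the column vector of the entries of $\cX$ indexed by $\cS_{d-1}\times[n]$. Return the tensor with entries $\tilde\cX(i_1,\dots,i_d)=\cT_1(:,i_1,:)\cdots\cT_d(:,i_d,:)$, where
\begin{equation}\label{eq:cores}
\cT_1(:,i,:)=U_1(i,:),\qquad
\cT_{k+1}(:,i,:)=W_k^\dagger\,U_{k+1}(\cS_k\times\{i\},:),\quad 1\le k\le d-1.
\end{equation}
\end{algorithm}

The draws do not depend on the computed bases, so the bases can be formed in parallel. The sequential order only serves the analysis. The matrix $A_k$ has $m_k$ rows, where $m_1=n$ and $m_k=(r+p)n$ for $k\ge2$. We set
\[
\kappa=2\sqrt{\frac{(r+p)n}{p}},\qquad \theta_k=\|C_k^\dagger A_k\|_2 .
\]
We have $\theta_k\ge1$, because $C_k^\dagger A_k$ contains the nonzero projection $C_k^\dagger C_k$ as a submatrix.

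\section{Error bounds for the dimension parallel algorithm}\label{sec:bounds}

In this section, we state our bound and compare it with~\cite[Thm.~3.1]{HQS}.

\subsection{A bound without the skeleton term}

The following theorem is proved in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:prelim}, assume that $\mu(V_k)\le\mu$ and that the computed bases satisfy $\mu(U_k)\le\mu_U$, for $1\le k\le d-1$. Let $\delta\in(0,1)$ and
\[
p\ge48\max\{\mu,\mu_U\}\,r\log(r/\delta).
\]
Then, with probability at least $1-3(d-1)\delta$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\|\cX-\tilde\cX\|_F
\;\le\;\frac1{\sqrt{r+p}}\sum_{k=1}^{d-1}\kappa^k\bigl(6\sqrt{\mu r}+\theta_k\bigr)\Delta_k
\;\le\;\sum_{k=1}^{d-1}\kappa^k\,\theta_k\Delta_k .
\end{equation}
\end{theorem}

The theorem of Hayes, Qiu, and Shi has the same probability and the same condition on $p$, with an unspecified absolute constant $c_0$ in place of $48$. Its conclusion is
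\begin{equation}\label{eq:HQS}
\|\cX-\tilde\cX\|_F\le\sum_{k=1}^{d-1}\kappa^k
\Bigl[\min\bigl\{\beta_k,\,(1+c_1\delta^{-1/2})\Delta_k\bigr\}+\theta_k\Delta_k\Bigr].
\end{equation}
Here $0\le c_1\le2\sqrt2$, and $\beta_k$ is any upper bound for the Frobenius error of the cross approximation on the rows of $A_k$.

Since the minimum is nonnegative, \eqref{eq:main} implies~\eqref{eq:HQS} for every $\beta_k\ge0$. This includes the value $\beta_k=\sqrt{(r+p)n^{d-k+1}}\,4^r\rho_r\,\sigma_{r+1}(X_k)$ stated in~\cite{HQS} for complete pivoting, where $\rho_r$ is the growth factor. Since $\kappa\ge1$, we also obtain the last assertion of that theorem,
\[
\|\cX-\tilde\cX\|_F\le(d-1)\,\kappa^{d-1}\bigl(1+c_1\delta^{-1/2}+\max_k\theta_k\bigr)\max_k\Delta_k .
\]

Three further hypotheses appear in~\cite[Assumptions~C.5 and~C.8]{HQS}, and we use none of them:
\begin{equation}\label{eq:side}
\mu r^2\le N_k/2,\qquad \mu_Ur^2\le m_k/2,\qquad \operatorname{rank}(A_kV_k)=r .
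\end{equation}

\subsection{The choice of the row sampling pool}

Step~3 of Algorithm~\ref{alg} uses the pool $(\cS_{k-1}\times[n])\setminus\cI_k$. This is the pool specified in~\cite[Lem.~C.9]{HQS}, on which the original proof rests. However, line~3 of the pseudocode~\cite[Alg.~3.1]{HQS} draws $\cK_k$ from the smaller pool $\cK_{k-1}\times[n]$ when $k\ge2$. The next result, proved in Appendix~\ref{app:pool}, shows that the theorem has to be read with the larger pool unless $p$ is increased.

\begin{proposition}\label{prop:pool}
Modify Algorithm~\ref{alg} so that $\cK_k$ is drawn from $\cK_{k-1}\times[n]$ for $k\ge2$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Theorem~\ref{thm:main} remains true under the additional assumption $p\ge7\mu_Ur^2$.
\item For every $c_0>0$, there is an instance with $d=3$ that satisfies both coherence assumptions, the conditions~\eqref{eq:side}, and $p\ge c_0\max\{\mu,\mu_U\}r\log(r/\delta)$, but for which~\eqref{eq:HQS} fails with probability greater than $3(d-1)\delta$.
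\end{enumerate}
\end{proposition}

\appendix

\section{Error analysis of Algorithm~\ref{alg}}\label{app:proof}

We first pass the error from one level to the next. We then prove the sampling lemma and apply it to the columns and to the rows. Throughout, $e_k=\|(I-U_kU_k^T)A_k\|_F$.

\subsection{Deterministic recursion}

For $k<d$, let $H_k\in\R^{r\times N_k}$ have the columns $\cT_{k+1}(:,i_{k+1},:)\cdots\cT_d(:,i_d,:)$, and let $H_d=1$. Set $\varepsilon_k=\|A_k-U_kH_k\|_F$. Then $\varepsilon_1=\|\cX-\tilde\cX\|_F$ and $\varepsilon_d=0$.

\begin{lemma}[One level]\label{lem:step}
If $W_k$ has full column rank, then $\varepsilon_k\le(1+\|W_k^\dagger\|_2^2)^{1/2}\,(e_k+\varepsilon_{k+1})$.
\end{lemma}

\begin{proof}
Reshape $A_{k+1}-U_{k+1}H_{k+1}$ into a matrix $D$ with rows indexed by $\cS_k$. The same reshaping turns $A_{k+1}$ into $A_k(\cS_k,:)$, so~\eqref{eq:cores} gives $H_k=W_k^\dagger(A_k(\cS_k,:)-D)$. With $R=(I-U_kU_k^T)A_k$, we have $A_k(\cS_k,:)=W_kU_k^TA_k+R(\cS_k,:)$, and hence
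\[
A_k-U_kH_k=R-U_kW_k^\dagger\bigl(R(\cS_k,:)-D\bigr).
\]
Since $U_k^TR=0$, it follows that $\varepsilon_k^2\le e_k^2+\|W_k^\dagger\|_2^2(e_k+\varepsilon_{k+1})^2$.
\end{proof}

\subsection{Oversampling a fixed index set}

\begin{lemma}[Sampling]\label{lem:sample}
Let $M\in\R^{N\times r}$ satisfy $M^TM\succeq I$ and $\|M(i,:)\|_2^2\le\nu/N$ for all $i$. Let $\cS$ consist of a fixed set $\cF\subseteq[N]$ and $p$ indices drawn uniformly without replacement from $[N]\setminus\cF$. Then $\sigma_r(M(\cS,:))^2\ge p/(3N)$, except with probability at most $2r\exp(-p/(24\nu))$.
\end{lemma}

\begin{proof}
\emph{Step 1 (adding one vector).} Write $\Phi(G)=\tr e^{-G}$ for symmetric $G$. Given $\|v\|_2\le1$, set $Y=G+svv^T$ and $h(s)=v^Te^{-Y}v$. H\"older's inequality in an eigenbasis of $Y$ gives $0\le v^Te^{-\tau Y}v\le h(s)^\tau$ for $0<\tau<1$. Therefore the formula
\[
\frac{d}{ds}e^{-Y}=-\int_0^1e^{-\tau Y}vv^Te^{-(1-\tau)Y}\,d\tau
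\]
yields $\frac d{ds}\Phi(Y)=-h$ and $h'\ge-h$. Thus $h(s)\ge e^{-s}h(0)$. Integrating over $0\le s\le1$ and using $1-e^{-1}>5/8$, we get
\begin{equation}\label{eq:update}
\Phi(G+vv^T)\le\Phi(G)-\tfrac58\,v^Te^{-G}v .
\end{equation}

\emph{Step 2 (adding the samples).} The vectors $v_i=\sqrt{N/\nu}\,M(i,:)^T$ satisfy $\|v_i\|_2\le1$ and $\sum_iv_iv_i^T\succeq(N/\nu)I$. In particular, $\nu\ge1$. Let $G_t$ be the sum of $v_iv_i^T$ over $\cF$ and the first $t$ draws. Condition on these draws, and let $v$ be the next vector drawn.

If $x$ is a unit eigenvector of $G_t$ with eigenvalue at most $2N/(5\nu)$, then the sum of $(x^Tv_i)^2$ over the unchosen indices is at least $3N/(5\nu)$. There are at most $N$ such indices, so $\E(x^Tv)^2\ge3/(5\nu)$. The larger eigenvalues contribute at most $b=re^{-2N/(5\nu)}$ to $\Phi(G_t)$. Hence $\E\,v^Te^{-G_t}v\ge\frac3{5\nu}(\Phi(G_t)-b)$. Applying~\eqref{eq:update} and removing the conditioning gives
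\[
\E\,\Phi(G_{t+1})-b\le\Bigl(1-\frac3{8\nu}\Bigr)\bigl(\E\,\Phi(G_t)-b\bigr).
\]
Since $\Phi(G_0)\le r$ and $p\le N$, we obtain $\E\,\Phi(G_p)\le b+re^{-3p/(8\nu)}\le2re^{-3p/(8\nu)}$. If $\sigma_r(M(\cS,:))^2<p/(3N)$, then $\Phi(G_p)>e^{-p/(3\nu)}$. Markov's inequality finishes the proof, as $\frac38-\frac13=\frac1{24}$.
\end{proof}

\subsection{Bounding the column error}

\begin{lemma}[Column error]\label{lem:col}
Assume $\mu(V_k)\le\mu$ and $p\ge r$. Conditionally on $\cS_{k-1}$, we have $e_k\le(6\sqrt{\mu r}+\theta_k)\Delta_k$, except with probability at most $2r\exp(-p/(48\mu r))$.
\end{lemma}

\begin{proof}
We drop the subscript $k$. The matrix $E=A-AVV^T$ consists of rows of $X(I-VV^T)$, so $\|E\|_F\le\Delta$. Call a column index $j$ \emph{heavy} if $\|E(:,j)\|_2^2>2\mu r\Delta^2/N$. At most $N/(2\mu r)$ indices are heavy, so the corresponding rows of $V$ have total squared norm at most $1/2$. Let $M$ be $\sqrt2\,V$ with these rows replaced by zero. Then $M^TM\succeq I$, and Lemma~\ref{lem:sample} applies with $\nu=2\mu r$ and $\cF=\cJ$.

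Let $\cP$ be the set of indices in $\cJ\cup\cL$ that are not heavy, so $|\cP|\le2p$. Outside an event of the stated probability,
\[
\sigma_r(V(\cP,:))^2\ge\frac p{6N},\qquad \|E(:,\cP)\|_F^2\le\frac{4p\mu r}N\,\Delta^2 .
\]
The matrix $Z=(V(\cP,:)^T)^\dagger V^T$ then satisfies $V(\cP,:)^TZ=V^T$, and so $A-A(:,\cP)Z=E-E(:,\cP)Z$. The columns of $A(:,\cP)Z$ lie in the range of $C$. Therefore
\[
\|A-CC^\dagger A\|_F\le\|E\|_F+\|E(:,\cP)\|_F\|Z\|_2\le\bigl(1+\sqrt{24\mu r}\bigr)\Delta\le6\sqrt{\mu r}\,\Delta .
\]
Finally, $C-E(:,\cJ\cup\cL)$ has rank at most $r$, so the choice of $U$ gives $\|(I-UU^T)C\|_F\le\Delta$. Applying $I-UU^T$ to $A=(A-CC^\dagger A)+C(C^\dagger A)$ yields $e\le6\sqrt{\mu r}\,\Delta+\theta\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We may assume $\delta<1/3$, since otherwise there is nothing to prove. Then $p\ge48(\log3)\mu r\ge49\mu r$. At each level, the bound of Lemma~\ref{lem:col} fails with probability at most $2\delta$.

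The basis $U_k$ is determined before $\cK_k$ is drawn. Condition on the earlier draws, and apply Lemma~\ref{lem:sample} with $M=U_k$, $\nu=\mu_Ur$, and $\cF=\cI_k$. Except with probability $2r(\delta/r)^2\le\delta$, the matrix $W_k$ has full column rank and
\begin{equation}\label{eq:rows}
1+\|W_k^\dagger\|_2^2\le1+3m_k/p\le4m_k/p .
\end{equation}
With probability at least $1-3(d-1)\delta$, both estimates hold at every level. Iterating Lemma~\ref{lem:step} and recalling that $m_1=n$, we get
\[
\varepsilon_1\le\sum_{k=1}^{d-1}\Bigl(\prod_{j=1}^k2\sqrt{m_j/p}\Bigr)e_k
=\frac1{\sqrt{r+p}}\sum_{k=1}^{d-1}\kappa^ke_k .
\]
This gives the first inequality in~\eqref{eq:main}. The second follows from $\theta_k\ge1$, because $6\sqrt{\mu r}+\theta_k\le7\sqrt{\mu r}\,\theta_k\le\sqrt p\,\theta_k$.
\end{proof}

\begin{remark}[Scope]
(i) The bases $U_k$ are random. If $\mu(U_k)\le\mu_U$ holds only for some outcomes, we apply the row estimate only on those outcomes. The same proof then bounds by $3(d-1)\delta$ the probability that all the $U_k$ satisfy this condition and~\eqref{eq:main} fails.
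(ii) The skeleton term disappears because $p$ is large. We make no claim for smaller $p$, where the deterministic estimates of~\cite[App.~C]{HQS} still apply and good pivots can matter.
(iii) Like~\eqref{eq:HQS}, our bound grows exponentially with $d$ and contains the sample-dependent factors $\theta_k$.
\end{remark}

\section{Error analysis for the smaller row pool}\label{app:pool}

This appendix proves Proposition~\ref{prop:pool}. It is not used in the proof of Theorem~\ref{thm:main}.

\subsection{A sufficient sample size}

\begin{proof}[Proof of Proposition~\ref{prop:pool}(a)]
Again assume $\delta<1/3$. Only the row estimate for $k\ge2$ changes. The $rn$ rows of $U_k$ outside the pool have total squared norm at most $\mu_Ur^2/(r+p)\le1/7$. So Lemma~\ref{lem:sample} applies with
\[
M=\sqrt{7/6}\;U_k(\cK_{k-1}\times[n],:),\qquad N=pn,\qquad \nu=7\mu_Ur/6,\qquad \cF=\emptyset.
\]
Except with probability $2r(\delta/r)^{12/7}\le\delta$, it gives $\sigma_r(W_k)^2\ge2/(7n)$. Then $1+\|W_k^\dagger\|_2^2\le1+7n/2\le4n\le4m_k/p$, which replaces~\eqref{eq:rows}.
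\end{proof}

\subsection{A counterexample}

We place one dominant direction of $A_2$ on rows that the smaller pool cannot reach. To check the hypotheses, we use a standard consequence of Wedin's theorem~\cite{Wed}: if $B_t$ has rank $r$ and $\|B_t'-B_t\|_2=o(\sigma_r(B_t))$ as $t\to0$, then the orthogonal projections onto the dominant $r$-dimensional left (or right) singular subspaces of $B_t'$ and $B_t$ differ by $o(1)$.

\begin{proof}[Proof of Proposition~\ref{prop:pool}(b)]
\emph{Step 1 (construction).} Set $\delta=1/12$ and $\mu=\mu_U=3$. Choose $r\ge3$ so that $p=r^2\ge3c_0r\log(12r)$, and set $n=10r^2$. In this proof, indices run from $0$ to $n-1$, congruences are modulo $r$, and $\cR=\{0,\dots,r-1\}$. Define vectors indexed by pairs $(a,b)$ by
\[
f_c=\one[a+b\equiv c],\qquad g=\one[a\in\cR,\ b\ne0],\qquad z=\one[a=b=0],\qquad y=tg+t^4z,
\]
where $t>0$ is small. Define $\cX$ through its second unfolding,
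\[
X_2(:,c)=\begin{cases}f_c,&c\not\equiv0,\\ y,&c\equiv0,\ c\ne r,\\ y+t^2z,&c=r.\end{cases}
\]
Take $\cI_1=\cJ_2=\cR$, $\cI_2=\cR\times\{0\}$, and $\cJ_1=\cR\times\{1\}$. These pivots are nested on both sides. The pivot blocks are a permutation matrix and $\operatorname{diag}(t^4,1,\dots,1)$.

We let $t\to0$ with $r$ and $n$ fixed. There are finitely many outcomes of the draws, so all limits below are uniform in them.

\emph{Step 2 (hypotheses).} At $t=0$, both $X_1$ and $C_1$ have rank $r$. Their column space consists of the $r$-periodic vectors and has coherence $1$. The row space of $X_1$ is spanned by the indicators of $r$ disjoint sets of size $n^2(r-1)/r^2$. Hence $\mu(U_1)\to1$ and $\mu(V_1)\to r/(r-1)$.

Deleting the terms containing $z$ changes $X_2$, $A_2$, and $C_2$ by $O(t^2)$. It leaves matrices of rank $r$ whose $r$th singular values are at least a positive constant times $t$. Thus the range of $V_2$ tends to the space of $r$-periodic vectors, and $\mu(V_2)\to1$. Likewise, the range of $U_2$ tends to the span of $f_1,\dots,f_{r-1},g$, restricted to the rows of $A_2$.

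Among these rows, each class $a+b\equiv c$ has $(r+1)n$ elements, and $g=1$ on $n-1$ of them. The component of $g$ orthogonal to $f_1,\dots,f_{r-1}$ therefore has entries in $[-1,1]$ and squared norm at least $\frac34r(n-1)$. The limiting value of $\mu(U_2)$ is at most
\[
1+\frac{4(r+1)n}{3r(n-1)}<3 .
\]
So both coherence assumptions hold on every outcome for small $t$.

The first two conditions in~\eqref{eq:side} follow from $n\ge6r^2$. The third is immediate for $k=1$. For $k=2$, it holds because $\|A_2-A_2V_2V_2^T\|_F\le\Delta_2=O(t^2)=o(\sigma_r(A_2))$.

\emph{Step 3 (failure of the bound).} Consider the event that $r\notin\cL_2$ and that no pair $(b,c)\in\cL_1$ has $b=0$. Its probability is at least
\[
1-\frac p{n-r}-\frac{pn}{n^2-r}>\frac12=3(d-1)\delta .
\]
On this event, $C_2$ has rank $r$, and each column of $C_1$ is either independent of $t$ or equal to $t\one_\cR$. The nonzero singular values of both matrices are thus at least a positive constant times $t$, and $\theta_k=O(1/t)$. Since $\Delta_k=O(t)$, the right side of~\eqref{eq:HQS} stays bounded.

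With the smaller pool, $g$ vanishes on $\cS_2$. The column of $A_2$ with index $r$ therefore agrees on $\cS_2$ with $(1+t^{-2})y$. On the rows of $A_2$, the vector $y$ lies in the range of $U_2$. Moreover, $W_2$ has full column rank, because $C_2$ has rank $r$ and the pivot block is nonsingular. So the column of $U_2H_2=U_2W_2^\dagger A_2(\cS_2,:)$ with index $r$ is $(1+t^{-2})y$. Taking its entries with $b=1$ gives
\[
\tilde\cX(:,1,r)=(t+t^{-1})\,U_1W_1^\dagger\one_\cR(\cS_1).
\]
All singular values of $W_1$ are at most $1$, so
\[
\|W_1^\dagger\one_\cR(\cS_1)\|_2\ge\|W_1^T\one_\cR(\cS_1)\|_2=\|U_1^T\one_\cR\|_2\longrightarrow r/\sqrt n .
\]
Hence $\|\tilde\cX\|_F\to\infty$ while $\cX$ stays bounded. For small $t$, the bound~\eqref{eq:HQS} fails on the whole event.
\end{proof}

\end{document}
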